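# The Reach of Regret: Which Rates a Noisy Bandit Can and Cannot Have

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which growth rates the minimax regret of an adversarial noisy bandit problem can have, answering a question of Hanneke and Wang for oblivious adversaries and bounded noise. The regret is either zero or at least logarithmic. Every rate between $\log T$ and $T$ that can be written with logarithms and exponentials is attained up to constant factors. For arbitrary rates there is a further obstruction: a problem whose regret falls below $T^{1/3}$ at infinitely many horizons has regret $O(\sqrt{T\log T})$ at all horizons. Up to logarithmic factors, this is the only restriction beyond monotonicity and concavity. For rates of polynomial growth we locate the barrier exactly, by the convergence of a series. Finally, we bound the regret on both sides in terms of the maximin volume of a problem, and show that the rates growing at least like $\sqrt T$ between these bounds all occur, up to a logarithmic factor.

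## I. Introduction

**SALTMARSH, a fishing town.** Every morning a skipper chooses a fishing ground, and every evening she weighs her catch. The fish move as they please, and the catch says little about the grounds she passed over. She may spend a day taking soundings, which teaches her more and earns her nothing. When the season ends, she compares her earnings with those of the best single ground. She would like to know how her shortfall depends on the length of the season.

The skipper faces a **bandit problem**. The grounds are its **arms**, the possible arrangements of fish form a known **class** of reward functions, and the shortfall over $T$ days is her **regret**.

Several regret rates are familiar. Finitely many arms give order $\sqrt T$ [3, 4], and Lipschitz classes give exponents between $1/2$ and $1$ [5]. Finite partial monitoring games have just four rates, namely $0$, $\sqrt T$, $T^{2/3}$ and $T$ [6], whereas infinite games realize every exponent in $[1/2,1]$ up to subpolynomial factors [7]. Curvature can give logarithmic regret under full information [8, 13]. In dynamic pricing, an uninformative price separates $\sqrt T$ from $\log T$ [9]. General complexity measures bound the regret of a given class [10, 11], but they do not say which rates arise.

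Hanneke and Wang showed that a quantity called the maximin volume decides whether a stochastic bandit class is learnable, and they described the possible query complexities [2]. They later showed that its convexified form decides whether sublinear regret is possible against an adversary [1]. They closed by asking for the spectrum of optimal regret in terms of this volume, and specifically [1, Section 6]:

> *Given a regret rate, is there a function class whose optimal regret has that rate?*

We show that the answer is *yes* for every smooth rate from $\log T$ to $T$, and *no* in general.

## II. Contributions

First, we settle the question for smooth rates, up to constant factors. Nothing lies between zero and $\log T$, and everything from $\log T$ to $T$ occurs.

Second, we settle it for arbitrary rates, up to logarithmic factors. A rate may wander anywhere above $T^{1/3}$ or anywhere below $T^{1/2}$, but it must remain in one of these two regions. Behind this is the dichotomy that the minimax regret $R$ of every nontrivial class satisfies

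$$\sum_{T\ge1}\frac1{\sqrt{T\,R(T)^3}}<\infty\qquad\text{or}\qquad R(T)=O\big(\sqrt{T\log T}\big).$$

The same series governs our construction, so the condition is sharp.

Lastly, we show how much freedom the regret has once the maximin volume is prescribed.

The proofs draw on several existing techniques. Relating regret to the curvature of the optimal value is due to Abernethy et al. [8]. Our algorithms combine follow-the-leader [13], barrier estimates [14], random-sign sketches [15], linear bandit estimators [16] and scores reflected at zero [18]. Our volume bound averages an algorithm into one distribution and applies a reversed Fano inequality, as Montañez does for search [12]. Related bounds for bandits appear in [2, 11].

## III. Bandit Framework

### A. The Bandit Problem

Let $\mathcal A$ be a measurable space of arms. A **class** $F$ is a nonempty set of measurable functions $f:\mathcal A\to[-1,1]$. Before play, an adversary fixes $f_1,\dots,f_T\in F$. In round $t$ the learner chooses an arm $a_t$ and observes a reward $y_t\in[-2,2]$ with conditional mean $f_t(a_t)$. The noise is otherwise arbitrary.

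We write $G$ for the set of finite convex combinations of members of $F$. The **value** of $f\in G$ is $V(f)=\sup_a f(a)$. The function $V$ is convex, and it is $1$-Lipschitz in the supremum norm.

### B. The Learner

The learner knows $F$ and $T$ and may randomize. It can round each reward to $\pm2$ without changing the mean, and the adversary is free to use such rewards. We therefore assume $y_t\in\{-2,2\}$.

A **mixed arm** is a distribution $p$ on $\mathcal A$. Its mean reward is $f(p)=\int f\,dp$.

## IV. Measuring Performance

The **optimal regret** of a class is

$$R_F(T)=\inf_{\text{learners}}\ \sup_{f_1,\dots,f_T\in F}\ \Big[\sup_a\sum_{t=1}^Tf_t(a)-\mathbb E\sum_{t=1}^Tf_t(a_t)\Big].$$

Allowing $f_t\in G$ changes nothing. The adversary can draw each round's function independently from the corresponding mixture, which preserves the law of the interaction and can only increase the expected supremum.

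We write $u\lesssim v$ if $u(T)\le Cv(T)$ for all large $T$, and $u\asymp v$ if this holds in both directions. Constants may depend on the class and the rate in question.

A function $r:\mathbb N\to(0,\infty)$ is **admissible** if $r(T)$ is nondecreasing and $r(T)/T$ is nonincreasing. Every nonzero optimal regret is within a factor of two of an admissible function (Lemma 1).

A rate is **smooth** if it is one of Hardy's logarithmico-exponential functions. These are built from $T$ and constants by arithmetic, exponentials and logarithms. They are closed under differentiation, and each is eventually monotone [17].

The reciprocal of the **convexified maximin volume** of [1] is

$$N_F(\alpha)=\Big[\sup_p\ \inf_{f\in G}\ p\{a:f(a)\ge V(f)-\alpha\}\Big]^{-1}.$$

## V. Main Results

Each result is followed by a short explanation. Complete proofs are in the Appendix.

### A. Smooth Rates

**Theorem 1** (Smooth Rates). *Every class has either $R_F\equiv0$ or $\log T\lesssim R_F\lesssim T$. Conversely, for every smooth $r$ with $\log T\lesssim r\lesssim T$, some class has $R_F\asymp r$.*

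Thus no class has positive bounded regret, or regret of order $\log\log T$.

### B. The Cube-Root Barrier

**Theorem 2** (Cube-Root Barrier). *If $R_F\not\equiv0$, then*

$$\sum_{T\ge1}\big(T\,R_F(T)^3\big)^{-1/2}<\infty\qquad\text{or}\qquad R_F\lesssim\sqrt{T\log T}.$$

The terms of the series are nonincreasing, so convergence forces $R_F(T)/T^{1/3}\to\infty$.

The two cases reflect the geometry of $V$. If $V$ dips along some segment of $G$, then the good arms near the bottom of the dip are almost uninformative. The learner must pay for information, and the series converges. If $V$ has no dip and the class is learnable, then the problem depends on a single linear statistic and is easy at every horizon.

### C. Rates Made to Order

**Theorem 3** (Rates Made to Order). *Let $g$ be admissible.*

*(a) If $\sum_T(Tg(T)^3)^{-1/2}<\infty$, then some countable class satisfies*

$$g(T)\lesssim R_F(T)\lesssim\sum_{n\le T}\frac{g(n)}n.$$

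*(b) If $\sum_Tg(T)T^{-3/2}<\infty$, then some class of two functions satisfies*

$$\max_{n\le T}\,g(n)\ln\frac Tn\lesssim R_F(T)\lesssim\sum_{n\ge1}\frac{g(n)}n\min\Big(1,\frac Tn\Big).$$

*In both cases, $g\lesssim R_F\lesssim g\log T$.*

**Corollary 1** (The Spectrum). *Let $r$ be admissible.*

*(i) Some class has optimal regret within a polylogarithmic factor of $r$ if and only if, for some constant $k$,*

$$r\gtrsim T^{1/3}(\log T)^{-k}\qquad\text{or}\qquad r\lesssim T^{1/2}(\log T)^k.$$

*(ii) Suppose that $r(T)/T^\beta$ is nondecreasing for some $\beta>0$, and that $r$ is not $O(\sqrt{T\log T})$. Then some class has $R_F\asymp r$ if and only if $\sum_T(Tr(T)^3)^{-1/2}<\infty$.*

### D. Regret Versus Volume

For a nonincreasing function $N:(0,\infty)\to[1,\infty)$, define

$$\underline R_N(T)=\inf_{\alpha>0}\big(\alpha T+\ln N(\alpha)\big),\qquad \overline R_N(T)=\inf_{\alpha>0}\big(\alpha T+\sqrt{TN(\alpha)}\big).$$

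**Theorem 4** (Regret Versus Volume).

*(a) If $R_F\not\equiv0$ and $N=N_F$ is finite, then $\underline R_N\lesssim R_F\lesssim\overline R_N\sqrt{\log T}$.*

*(b) Given $N$, let $r$ be admissible, with $r(T)/\sqrt T$ nondecreasing and $\underline R_N\lesssim r\lesssim\overline R_N$. Then there are a class $F$ and a constant $C$ such that $r\lesssim R_F\lesssim r\log T$ and, for all small $\alpha$,*

$$N(C\alpha)/C\le N_F(\alpha)\le C\,N(\alpha/C).$$

For rates growing at least like $\sqrt T$, the two bounds in (a) are therefore essentially all that the volume says about the regret.

## VI. Examples

### A. Unusual Smooth Rates

Each of $\log T\log\log T$, $\exp\sqrt{\log T}$, $T^{1/7}$ and $T/\log\log T$ is the optimal regret of some class, up to constants. Two reward functions suffice for the first three.

### B. Oscillating Rates

Let a rate grow with exponent $9/10$ until it meets the curve $T^q$, then with exponent $1/10$ until it meets $T^p$, and so on. By Theorem 3, the choices $(p,q)=(1/4,2/5)$ and $(2/5,3/4)$ are both attained up to constants. By Theorem 2, the choice $(1/4,3/4)$ is not attained, even up to logarithmic factors.

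### C. Polynomial Volume

For $N(\alpha)=\max(1,\alpha^{-d})$ with $d>0$, the two envelopes have orders $\log T$ and $T^{(d+1)/(d+2)}$. Every regret exponent from $1/2$ to $(d+1)/(d+2)$ occurs among classes with this volume.

### D. The Skipper

Suppose that, for arbitrarily long seasons, the skipper has plans guaranteeing a shortfall of at most $T^{1/3}$. By Lemmas 4 and 5, a single average measurement of her waters then determines where it is best to fish. For seasons of any other length, she can hold her shortfall to order $\sqrt{T\log T}$.

## VII. Conclusion

Noisy bandit problems realize every smooth regret rate from $\log T$ to $T$. Up to logarithmic factors, the admissible rates they realize are exactly those that stay above $T^{1/3}$ or below $T^{1/2}$.

Three refinements remain open. We have not removed the logarithmic slack for the most irregular rates. We have not described the joint range of volume and regret below $\sqrt T$. Finally, our upper bounds concern oblivious adversaries, and the spectrum for adaptive adversaries may differ.

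## References

[1] S. Hanneke and K. Wang, "A complete characterization of learnability for adversarial noisy bandits," arXiv:2605.09200, 2026.

[2] S. Hanneke and K. Wang, "A complete characterization of learnability for stochastic noisy bandits," *ALT*, 2025.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[4] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," *COLT*, 2009.

[5] R. Kleinberg, A. Slivkins, and E. Upfal, "Bandits and experts in metric spaces," *J. ACM*, 2019.

[6] G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári, "Partial monitoring: classification, regret bounds, and algorithms," *Math. Oper. Res.*, 2014.

[7] T. Lattimore, "Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret," *COLT*, 2022.

[8] J. Abernethy, A. Agarwal, P. Bartlett, and A. Rakhlin, "A stochastic view of optimal regret through minimax duality," *COLT*, 2009.

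[9] J. Broder and P. Rusmevichientong, "Dynamic pricing under a general parametric choice model," *Oper. Res.*, 2012.

[10] D. J. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan, "On the complexity of adversarial decision making," *NeurIPS*, 2022.

[11] F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu, "Assouad, Fano, and Le Cam with interaction," *NeurIPS*, 2024.

[12] G. D. Montañez, "The famine of forte: few search problems greatly favor your algorithm," arXiv:1609.08913, 2016.

[13] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, 2007.

[14] J. Abernethy, E. Hazan, and A. Rakhlin, "Competing in the dark: an efficient algorithm for bandit linear optimization," *COLT*, 2008.

[15] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," *ICALP*, 2002.

[16] V. Dani, T. Hayes, and S. Kakade, "The price of bandit information for online optimization," *NeurIPS*, 2007.

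[17] G. H. Hardy, *Orders of Infinity*. Cambridge University Press, 1910.

[18] O. Tammelin, "Solving large imperfect information games using CFR+," arXiv:1407.5042, 2014.

## VIII. Appendix: Proofs

Write $R=R_F$. For a fixed learner, let $P_f$ and $\mathbb E_f$ refer to play against the constant sequence $f,\dots,f$. Two laws on $\{-2,2\}$ with means $u,v\in[-1,1]$ have chi-squared divergence, and hence relative entropy, at most $(u-v)^2/3$. The chain rule gives

$$\mathrm{KL}(P_f\|P_{f'})\le\tfrac13\,\mathbb E_f\sum_t\big(f(a_t)-f'(a_t)\big)^2.\tag{1}$$

A **segment** is a family $f_\theta=f_0+\theta h\in G$ with $\theta\in[0,1]$, so that $|h|\le2$. For a segment we write $\psi(\theta)=V(f_\theta)$, let $\mu=\psi''$ be the curvature measure on $(0,1)$, and let $d_\theta(a)=\psi(\theta)-f_\theta(a)\ge0$. We abbreviate $P_{f_\theta}$ to $P_\theta$.

### A. Restrictions on the regret

**Lemma 1** (Shape of the Regret). *The function $R$ is nondecreasing. Either $R\equiv0$, or $r\le R\le2r$ for some admissible $r$.*

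*Proof.* Appending the average of a sequence to that sequence cannot lower the regret, so $R$ is nondecreasing. Restarting the learner shows that $R$ is subadditive. Thus $R(1)=0$ implies $R\equiv0$, and $R(T)\le2TR(n)/n$ for $n\le T$. Take $r(T)=T\min_{n\le T}R(n)/n$. ∎

**Lemma 2** (The Price of Curvature). *On any segment, let $I\subseteq[0,1]$ be an interval of length $\ell$ with middle third $J$. Then*

$$R(T)\ge\frac{\mu(J)}{144\,\ell}\sum_{\ell^{-2}\le t\le T}\frac1t.$$

*Proof.* Fix a learner and a round $t\ge\ell^{-2}$. Put $w=1/(6\sqrt t)\le\ell/6$ and $e_t(\theta)=\mathbb E_\theta d_\theta(a_t)$. If $\theta$ is within $w$ of $J$, then $\theta\pm w\in I$, and every arm satisfies

$$d_{\theta+w}(a)+d_{\theta-w}(a)\ge\psi(\theta+w)+\psi(\theta-w)-2\psi(\theta)=\int(w-|x-\theta|)_+\,\mu(dx).$$

By (1) and Pinsker's inequality, the laws of $a_t$ under $P_{\theta\pm w}$ are within $1/2$ in total variation. Hence $e_t(\theta+w)+e_t(\theta-w)$ is at least half of the last integral. Integrating over $\theta$ gives $2\int_Ie_t\ge w^2\mu(J)/2$. Sum over $t$, and bound the worst-case regret below by its average over $I$. ∎

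**Lemma 3** (One Strategy Must Suffice). *Let $\varnothing\ne C\subseteq G$ and $U:C\to\mathbb R$. Suppose that $V(\frac1T\sum_tf_t)\ge\frac1T\sum_tU(f_t)$ for all $f_1,\dots,f_T\in C$. Then*

$$R(T)\ge T\inf_p\sup_{f\in C}\big(U(f)-f(p)\big).$$

*Proof.* For a fixed learner, the marginal law $p_t$ of $a_t$ depends only on $f_1,\dots,f_{t-1}$. Choose each $f_t\in C$ in turn to nearly maximize $U(f_t)-f_t(p_t)$. This sequence is fixed before play, and its regret is at least $\sum_t(U(f_t)-f_t(p_t))$. ∎

If $V$ is affine on $G$, Lemma 3 with $C=G$ and $U=V$ gives $R(T)\ge TR(1)$. Otherwise some segment has $\mu\ne0$, and Lemma 2 applies to a small interval centered in the support of $\mu$. Therefore

$$R\equiv0\qquad\text{or}\qquad R\gtrsim\log T,\tag{2}$$

and the second case holds whenever $V$ is not affine.

Say that $V$ has a **dip** if, on some segment, the minimum of $\psi$ lies below both endpoint values. If there is no dip, every set $\{f\in G:V(f)\ge v\}$ is convex.

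**Lemma 4** (The Price of a Dip). *If $V$ has a dip, then $\sum_T(TR(T)^3)^{-1/2}<\infty$.*

*Proof.* Take a segment with a dip, and shift its parameter so that the largest minimizer of $\psi$ is $0$. Choose $b>0$ such that $[-2b,2b]$ lies in the interior of the parameter range.

*Step 1: a dyadic form of the series.* Let $\epsilon$ range over $4,2,1,\frac12,\dots$, and put $T_\epsilon=\min\{T:R(T)<\epsilon T\}$, possibly infinite. The horizons with $\epsilon/2\le R(T)/T<\epsilon$ contribute at most $(\epsilon/2)^{-3/2}\sum_{T\ge T_\epsilon}T^{-2}$ to the series. It suffices to prove

$$\sum_\epsilon\epsilon^{-3/2}/T_\epsilon<\infty.\tag{3}$$

Fix a small $\epsilon$ with $T=T_\epsilon<\infty$, and a learner with regret at most $\epsilon T$. Constants below do not depend on $\epsilon$.

*Step 2: little information permits little curvature.* We claim that, for $|\theta|\le b$ and $0<w\le b/2$,

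$$w^2\,\mathbb E_\theta\sum_th(a_t)^2\le\tfrac1{100}\quad\Longrightarrow\quad\mu([\theta-w,\theta+w])\le8\epsilon/w.\tag{4}$$

By Markov's inequality, each event $\{\sum_td_{\theta\pm2w}(a_t)\le4\epsilon T\}$ has probability at least $3/4$ under the corresponding law $P_{\theta\pm2w}$. By (1) and Pinsker's inequality, each has probability above $1/2$ under $P_\theta$. Some sequence of arms therefore lies in both events.

For that sequence, the function $x\mapsto\frac1T\sum_td_x(a_t)$ is convex and nonnegative, has curvature $\mu$, and is at most $4\epsilon$ at $\theta\pm2w$. Its right derivative at $\theta+w$ is at most $4\epsilon/w$, and its left derivative at $\theta-w$ is at least $-4\epsilon/w$. This proves (4).

If $\mu$ has an atom in $[-b,b]$, apply (4) there with $w=\min(b/2,1/(20\sqrt T))$. We get $T_\epsilon\ge c\epsilon^{-2}$ for small $\epsilon$, which proves (3). Assume from now on that there is no such atom.

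*Step 3: informative arms are expensive.* Now $\psi'(0)=0$, and $M(x)=\mu([-x,x])$ is continuous on $[0,b]$, with $M(0)=0<M(b)$. Moreover $|\psi'|\le M(x)$ on $[-x,x]$. Choose $b=\theta_0>\theta_1>\cdots>0$ with $M(\theta_j)=s_j:=2^{-j}M(b)$, and set

$$\ell_j=\theta_j-\theta_{j+1},\qquad H_j=\max_{i<j}\frac{s_i}{\theta_i-\theta_j},\qquad u_j=\frac{s_j^2}{H_j},$$

the last two for $j\ge1$. Since $H_j\ge s_0/b$, we have $u_j\to0$.

Let $|\theta|\le\theta_j$ and $i<j$, and put $\rho=\theta_i-\theta_j$. Every arm satisfies

$$f_\theta(a)+\rho|h(a)|\le\max_\pm\psi(\theta\pm\rho)\le\psi(\theta)+\rho s_i,$$

so $d_\theta(a)\ge\rho(|h(a)|-s_i)$.

If $|h(a)|\ge4s_j$, take the least $i$ with $2s_i\le|h(a)|$. Then $i<j$ and $\rho\ge s_i/H_j$. Also $s_i\ge\min(1/4,s_0/2)|h(a)|$, by minimality of $i$ and $|h|\le2$. Consequently every arm satisfies

$$h(a)^2\le16s_j^2+CH_j\,d_\theta(a)\qquad\text{whenever }|\theta|\le\theta_j.\tag{5}$$

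*Step 4: summation.* Let $j$ be the largest index with $u_j\ge\epsilon$. By (5), $\mathbb E_\theta\sum_th(a_t)^2\le CTs_j^2$ for $|\theta|\le\theta_j$. Hence (4) applies at these points with $w=\min(b/2,c/(s_j\sqrt T))$.

The two intervals $\pm[\theta_{j+1},\theta_j]$ have total mass $s_j/2$. Covering them by intervals of radius $w$ gives

$$s_j/2\le16(\ell_j/w+1)\,\epsilon/w.$$

If $w=b/2$, then $s_j\le C\epsilon$, which contradicts $s_j^2\ge\epsilon s_0/b$ for small $\epsilon$. So $w=c/(s_j\sqrt T)$, and the inequality becomes $1\le C(\epsilon T\ell_js_j+\epsilon\sqrt T)$. Whichever term is larger,

$$\epsilon^{-3/2}/T_\epsilon\le C\big(\sqrt\epsilon+\ell_js_j/\sqrt\epsilon\big).$$

The terms $\sqrt\epsilon$ are summable. All the dyadic $\epsilon$ that share an index $j$ exceed $u_{j+1}$, so their second terms total at most a constant times $\ell_js_j/\sqrt{u_{j+1}}=2\ell_j\sqrt{H_{j+1}}$. Finally,

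$$\sum_j\ell_j\sqrt{H_{j+1}}\le\sum_i\sqrt{s_i}\sum_{j\ge i}\frac{\ell_j}{\sqrt{\theta_i-\theta_{j+1}}}\le\sum_i\sqrt{s_i}\int_0^{\theta_i}\frac{dx}{\sqrt{\theta_i-x}}<\infty.$$

This proves (3). ∎

**Lemma 5** (No Dip, One Dimension). *If $V$ has no dip and $R(T)=o(T)$, then $R\lesssim\sqrt{T\log T}$.*

*Proof.* Apply Lemma 3 to a nonempty convex set $\{V\ge v\}$, with $U\equiv v$. For every $\delta>0$ we obtain a mixed arm $p$ such that

$$f(p)\ge v-\delta\quad\text{whenever }V(f)\ge v.\tag{6}$$

Let $v_-=\inf_GV$ and $v_+=\sup_GV$. If they are equal, (6) gives $R\equiv0$. Assume that $v_-<v_+$.

*Step 1: limiting arms.* Fix $v\in(v_-,v_+)$ and $f_\pm\in G$ with $V(f_-)<v<V(f_+)$. Given $f\in G$, put $f^\circ=f_-$ if $V(f)\ge v$, and $f^\circ=f_+$ otherwise. Some point $\lambda f+(1-\lambda)f^\circ$ has value $v$. Since $V$ is Lipschitz, $\lambda$ is bounded away from zero uniformly in $f$. For $p$ as in (6),

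$$|\lambda f(p)+(1-\lambda)f^\circ(p)-v|\le\delta.$$

Let $\delta\to0$ along a sequence for which $f_\pm(p)$ converge. Then $f(p)$ converges uniformly on $G$ to an affine function $\Lambda_v(f)$. It satisfies $\Lambda_v\le V$ everywhere, and $\Lambda_v\ge v$ on $\{V\ge v\}$.

Any affine function that vanishes on $\{V=v\}$ is a multiple of $\Lambda_v-v$. To see this, subtract a multiple so that it also vanishes at $f_-$. The crossing points above show that it then vanishes on $\{V\ge v\}$, in particular at $f_+$, and hence everywhere.

*Step 2: the level sets are parallel.* Let $v_-<v<v'<v_+$, and keep $f_-$ as above. Take any $f$ with $V(f)=v'$. By convexity, for each $u\in[v,v']$ there is a unique $\lambda_f(u)\in(0,1]$ with

$$V\big(f_-+\lambda_f(u)(f-f_-)\big)=u.$$

The function $\lambda_f$ is Lipschitz, and $\lambda_f(v')=1$. At the displayed point, $\Lambda_u$ touches $V$ from below. So wherever $\lambda_f$ is differentiable,

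$$\frac1{\lambda_f'(u)}=\Lambda_u(f)-\Lambda_u(f_-)=\frac{u-\Lambda_u(f_-)}{\lambda_f(u)}.$$

Thus $(\ln\lambda_f)'$ does not depend on $f$, almost everywhere, and neither does $\lambda_f(v)$. The second equality, which holds for every $u$, now shows that $\Lambda_v$ is constant on $\{V=v'\}$. By Step 1, $\Lambda_v$ is a nonconstant affine function of $\Lambda_{v'}$.

Consequently there is a single affine statistic $x:G\to[0,1]$, with infimum $0$, such that $\Lambda_v=b_v+s_vx$ for all $v\in(v_-,v_+)$. Here $|b_v|\le1$.

*Step 3: the learner.* Take the levels $v_-+k/T<v_+$, for $k\ge0$. For $k\ge1$, let $b_k,s_k$ be the coefficients of the corresponding $\Lambda_v$, and choose a mixed arm that approximates it uniformly within $T^{-2}$. For $k=0$, put $b_0=v_-$ and $s_0=0$, and use (6) with $\delta=T^{-2}$. There are at most $2T+1$ of these arms, and

$$\max_k\big(b_k+s_kx(f)\big)\ge V(f)-1/T\qquad\text{for all }f\in G.$$

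Run exponential weights on them with rate $\eta=\sqrt{\ln T/T}$, taking $T$ large enough that $\eta\le1/8$. Draw $k_t$ from the current weights $W_t$ with probability $1-4\eta$, and otherwise take an index maximizing $|s_k|$. Let $Q_t$ be the conditional mean of $s_{k_t}^2$. Use the reward estimates

$$\hat r_{t,k}=b_k+s_ks_{k_t}(y_t-b_{k_t})/Q_t.$$

Since $Q_t\ge4\eta\max_ks_k^2$, we have $|\hat r_{t,k}|\le1/\eta$, and the bias relative to $b_k+s_kx(f_t)$ is at most $1/(4\eta T^2)$. Since $\sum_kW_t(k)s_k^2\le2Q_t$, we have $\mathbb E\sum_kW_t(k)\hat r_{t,k}^2\le38$. The standard exponential weights inequality now bounds the regret by $\ln(2T+1)/\eta+46\eta T+O(1)$. ∎

**Proof of Theorem 2** (Cube-Root Barrier). Suppose that the series diverges. Then $R$ is not of linear order, so $R(T)=o(T)$ by Lemma 1. By Lemma 4 there is no dip, and Lemma 5 applies. ∎

### B. Constructions

In two constructions, a member of $G$ is described by weights $x_i\ge0$ with $\sum_ix_i\le1$. A **probe** is an arm indexed by a finite sign string $s$, with mean reward $-\frac34+\frac14\sum_is_ix_i$.

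**Lemma 6** (Finding a Heavy Index). *Let $q_t$ be positive and nonincreasing. In round $t$, independently with probability $q_t$, play a uniformly random probe $s\in\{\pm1\}^K$. Put $Z_{t,i}=4s_iy_t/q_t$ in such rounds, and $Z_{t,i}=0$ otherwise. If $i\le k\le K$ and $\sum_{t\le n}x_{t,i}>3n/4$, then $i$ uniquely maximizes $\sum_{t\le n}Z_{t,j}$ over $j\le k$, except with probability at most $2ke^{-nq_n/2100}$.*

*Proof.* The variables $Z_{t,j}$ are independent across rounds. They have mean $x_{t,j}$, magnitude at most $8/q_t$, and second moment $64/q_t$. By Bernstein's inequality, a given sum errs by $n/4$ or more with probability at most $2e^{-nq_n/2100}$. If none does, only index $i$ has a sum above $n/2$. ∎

**Proof of Theorem 3(a)** (Rates Made to Order). Normalize $g(1)=1$, and write $\epsilon_n=g(n)/n$. Convergence of the series gives $g(n)/n^{1/3}\to\infty$. Let $K_n=\lceil2^{g(n)}\rceil$, and put $\Delta_i=\epsilon_n$ for the least $n$ with $K_n\ge i$. Then, for every $n$,

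$$\Delta_i\ge\epsilon_n\ \text{ if }i\le K_n,\qquad\Delta_i\le\epsilon_n\ \text{ if }i>K_n.$$

Define $\chi$ on $[0,1]$ by $\chi(0)=\chi'(0)=0$ and

$$\chi''(\sigma)=c\sum_{n\ge1}\frac1{n\,g(n)(\sigma+\sqrt{\epsilon_n})^2}\qquad(\sigma>0).$$

Its integral is at most $c\sum_n(ng(n)^3)^{-1/2}$, so we can choose $c>0$ with $\chi'\le1/8$. Keeping only the terms with $t\le n<2t$ gives

$$t\chi''(\sigma)\ge\frac{\lambda_t}{(\sigma+\sqrt{\epsilon_t})^2},\qquad\lambda_t:=\frac c{4\epsilon_t}.\tag{7}$$

The class has one function for each unit weight vector. The arms are all probes, together with the **bets** $(i,\sigma)$ for $0\le\sigma\le\Delta_i$. The bet $(i,\sigma)$ has mean reward $\sigma(x_i-\frac34)-\chi(\sigma)$.

*Lower bound.* Suppose that a learner has regret at most $\rho\le g(T)/32$. Consider the constant sequence with $x_i=1$, where $i\le K_T$. Its value is at least $\epsilon_T/8$. Probes earn at most $-1/2$, and bets on other indices earn at most $0$.

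By Markov's inequality, the learner makes more than $8\rho$ probes with probability at most $1/4$, and it never bets on $i$ with probability at most $1/4$. So with probability at least $1/2$, it bets on $i$ after at most $8\rho$ probes.

Fix the learner's randomness and the uniform variables that generate the rewards. Before the first bet on $i$, the responses to bets do not depend on $i$. The run up to that point is thus determined by the probe answers. There are at most $2^{8\rho}$ answer strings of length $\lfloor8\rho\rfloor$, and each leads to bets on at most $T$ indices. This is the count of favored targets per information resource used in [12]. Averaging over the randomness gives $K_T/2\le T2^{8\rho}$, so $\rho\gtrsim g(T)$.

*Upper bound: the learner.* If $\epsilon_t\not\to0$, the bound $R(T)\le2T$ suffices. Assume $\epsilon_t\to0$.

Probe as in Lemma 6, with $K=K_T$ and $q_t=\min(\frac12,4200\epsilon_t)$. Let the candidate $i_t$ maximize $\sum_{u<t}Z_{u,i}$ over $i\le K_{t-1}$, with $i_1=1$. Keep a score $S_i$ for each index, initially zero. Let $\sigma_t$ maximize $\sigma S_{i_t}-(t-1)\chi(\sigma)$ over $[0,\Delta_{i_t}]$. When not probing, play the bet $(i_t,\sigma_t)$.

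After the round, replace $S_{i_t}$ by $\max(0,S_{i_t}+z_t)$, where

$$z_t=\begin{cases}Z_{t,i_t}-\frac34,&\sigma_t<\sqrt{\epsilon_t},\\[4pt]\mathbf 1\{\text{no probe}\}\,\dfrac{y_t+\chi(\sigma_t)}{(1-q_t)\sigma_t},&\sigma_t\ge\sqrt{\epsilon_t}.\end{cases}$$

In both cases, $z_t$ has conditional mean $x_{t,i_t}-\frac34$.

*Upper bound: the potential.* After round $t$, put

$$\Phi_t=\sum_{i\le K_T}\ \max_{0\le\sigma\le\Delta_i}\big(\sigma S_i-t\chi(\sigma)\big).$$

Every term is nonnegative, and resetting a negative score to zero leaves its term unchanged. Let $B$ be the Bregman divergence of $\chi$. First-order optimality of $\sigma_t$ gives

$$\Phi_t-\Phi_{t-1}\le\sigma_tz_t-\chi(\sigma_t)+E_t,$$

$$E_t:=\max_{\sigma\in[0,1]}\big[(\sigma-\sigma_t)(z_t-\chi'(\sigma_t))-tB(\sigma,\sigma_t)\big].$$

Let $Y_t=(\sigma_t+\sqrt{\epsilon_t})(z_t-\chi'(\sigma_t))$. Since $q_t\ge\epsilon_t/2$, both cases of $z_t$ give $|Y_t|\le C/\sqrt{\epsilon_t}$ and $\mathbb EY_t^2\le C$. In particular, $|Y_t|\le\lambda_t/2$ after a constant number of rounds. For such $t$, substituting $u=(\sigma-\sigma_t)/(\sigma_t+\sqrt{\epsilon_t})$ and using (7) gives

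$$E_t\le\sup_{u>-1}\big[uY_t-\lambda_t(u-\ln(1+u))\big]=-Y_t-\lambda_t\ln\Big(1-\frac{Y_t}{\lambda_t}\Big)\le\frac{Y_t^2}{\lambda_t}.$$

Hence $\mathbb EE_t\le C\epsilon_t$, while the initial rounds contribute a constant. Probing costs at most $2q_t$ in expectation in round $t$. The learner's expected total reward is therefore at least

$$\mathbb E\Phi_T-C\sum_{t\le T}\epsilon_t.\tag{8}$$

*Upper bound: the comparator.* A zero bet beats every probe, so fix a bet $(i,\sigma)$. Let $n\in\{0,\dots,T\}$ be the last time at which $\sum_{t\le n}(x_{t,i}-\frac34)\le0$ or $i>K_n$. In either case,

$$\sigma\sum_{t\le n}\big(x_{t,i}-\tfrac34\big)\le g(T).$$

If $n=T$, the bet earns at most $g(T)$, and (8) suffices.

Otherwise $i\le K_T$. For large $t\ge n+2$, Lemma 6 gives $\Pr(i_t\ne i)\le4e^{-g(t-1)}$, which is summable. The final score is at least $\sum_{t>n}\mathbf 1\{i_t=i\}z_t$, so its expectation is at least $\sum_{t>n}(x_{t,i}-\frac34)-C$. Therefore

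$$\mathbb E\Phi_T\ge\sigma\sum_{t\le T}\big(x_{t,i}-\tfrac34\big)-T\chi(\sigma)-g(T)-C.$$

Combine this with (8) and $g(T)\le\sum_{t\le T}\epsilon_t\le g(T)(1+\ln T)$. ∎

**Proof of Theorem 3(b).** Put $\kappa(\theta)=c\,g(\lfloor\theta^{-2}\rfloor)$ on $(0,1]$. The hypothesis lets us choose $c>0$ with $\int_0^1\kappa\le1/2$. Define $\psi$ by $\psi(0)=0$, $\psi'(0)=1/2$ and $\psi''=\kappa$.

The arms are the points $\theta\in[0,1]$, and the two functions are indexed by $x\in\{0,1\}$. The mean reward is given by the tangent line

$$\tau_\theta(x)=\psi(\theta)+\psi'(\theta)(x-\theta).$$

Mixtures correspond to $x\in[0,1]$, and their value is $\psi(x)$.

*Lower bound.* Apply Lemma 2 to $[0,n^{-1/2}]$, where $\kappa\ge cg(n)$. Taking $n=\lfloor T/2\rfloor$ also gives $R\gtrsim g$.

*Upper bound.* After playing $\theta_t$, form $\hat x_t=\theta_t+(y_t-\psi(\theta_t))/\psi'(\theta_t)$. This is conditionally unbiased for $x_t$, and $|\hat x_t|\le7$. Let $m_t$ be the average of the first $t$ estimates, with $m_0=0$.

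Put $w_t=t^{-1/2}$ and $\psi_t(m)=\max_{w_t\le\theta\le1}\tau_\theta(m)$ for real $m$. In round $t$, play the maximizer at $m_{t-1}$. The derivative of $\psi_t$ is $cg(t)$-Lipschitz, so

$$t\psi_t(m_t)\le(t-1)\psi_t(m_{t-1})+\tau_{\theta_t}(\hat x_t)+Cg(t)/t.$$

For $t\ge2$,

$$\psi_t(m)-\psi_{t-1}(m)=\int_{w_t}^{w_{t-1}}(\theta-m)_+\,\kappa(\theta)\,d\theta.$$

The true average of $x_1,\dots,x_{t-1}$ is nonnegative, so $\mathbb E(w_{t-1}-m_{t-1})_+\le8w_{t-1}$. It follows that

$$(t-1)\,\mathbb E\big[\psi_t(m_{t-1})-\psi_{t-1}(m_{t-1})\big]\le Cg(t)/t.$$

Let $\bar x=\frac1T\sum_tx_t$. By telescoping and Jensen's inequality, the expected total reward is at least $T\psi_T(\bar x)-C\sum_{t\le T}g(t)/t$. Moreover,

$$\psi(\bar x)-\psi_T(\bar x)\le\int_0^{w_T}\theta\kappa(\theta)\,d\theta\le c\sum_{n\ge T}\frac{g(n)}{n^2}.$$

This proves the stated bound. In that bound, the terms with $n\le T^2$ are at most $g(T)/n$, and the others are at most $g(n)n^{-3/2}$. Hence $R\lesssim g\log T$. ∎

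### C. The spectrum

**Proof of Theorem 1** (Smooth Rates). The first assertion is (2) together with $R(T)\le2T$.

For the converse, regard $r$ as a function of a real variable. The smooth function $e(T)=Tr'(T)/r(T)$ has a limit $p$, and $p\in[0,1]$ by l'Hôpital's rule.

Suppose that $p>2/5$. Then $r$ is equivalent to an admissible $g$: either $r\asymp T$, or $r(T)/T$ eventually decreases. The series in Theorem 3(a) converges. Since $r(T)/T^{1/3}$ eventually increases, $\sum_{n\le T}g(n)/n\lesssim g(T)$. Theorem 3(a) gives $R_F\asymp r$.

Suppose that $p\le2/5$, and put $g_0(T)=Tr'(T)$. Since $r\gtrsim\log T$, the limit of $g_0$ is positive or infinite. If it is finite, then $r\asymp\log T$, and Theorem 3(b) with $g\equiv1$ suffices.

Otherwise $g_0$ eventually increases, while $g_0(T)/T^{0.45}$ tends to zero and so eventually decreases. Apply Theorem 3(b) to $g(T)=g_0(\max(T,T_0))$ for a large $T_0$. The upper bound is $O(r(T)+g_0(T))=O(r(T))$.

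For the lower bound, choose $S$ with $r(S)=r(T)/2$. The function $e$ is eventually nonincreasing or has a positive limit. So, for large $T$, we have $e\le2e(S)$ and hence $g_0\le4g_0(S)$ on $[S,T]$. Taking $n=\lfloor S\rfloor$ in Theorem 3(b),

$$\frac{r(T)}2=\int_S^T\frac{g_0(t)}t\,dt\le4g_0(S)\ln\frac TS\lesssim R_F(T).\qquad∎$$

**Proof of Corollary 1** (The Spectrum). Theorem 2 gives necessity in both parts.

For sufficiency in (i), apply Theorem 3(a) to $\max(r,T^{1/3}\ln(e^2T))$ in the first case, and Theorem 3(b) to $\min(r,\sqrt T/\ln^2(e^4T))$ in the second. Both functions are admissible and within a polylogarithmic factor of $r$.

For sufficiency in (ii), the growth assumption gives $\sum_{n\le T}r(n)/n\lesssim r(T)$, so Theorem 3(a) applies with no loss. ∎

**Proof of Theorem 4(a)** (Regret Versus Volume). Fix a learner with regret at most $\rho=2R(T)$, and put $\alpha=4\rho/T$. For each multiple $v$ of $1/T$ in $[-1,1]$, let $P_v$ be the law of play when every arm has mean $v$. Let $p$ be the law of the arm played in a uniformly random round under a uniformly random $P_v$.

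Given $f\in G$, choose $v$ within $1/T$ of $V(f)$. Then

$$(f(a)-v)^2\le4\big(V(f)-f(a)\big)+2/T^2,$$

so (1) gives $\mathrm{KL}(P_f\|P_v)\le2\rho+1$.

Let $E$ be the event that the arm of the random round is $\alpha$-optimal for $f$. Markov's inequality gives $P_f(E)\ge3/4$. Data processing gives

$$P_f(E)\ln\frac1{P_v(E)}\le\mathrm{KL}(P_f\|P_v)+\ln2.$$

Thus $p$ witnesses $\ln N(\alpha)\le3\rho+3+\ln(2T+1)$. Together with (2), this proves $\underline R_N\lesssim R$.

For the upper bound, fix $\alpha$ and a distribution that gives an $\alpha$-optimal arm with probability at least $1/(2N(\alpha))$ for each $f\in G$. Draw $K=\lceil2N(\alpha)\ln T\rceil$ arms from it. Except with probability $1/T$, one of them is $\alpha$-optimal for the average of the adversary's functions. On these arms, run the algorithm of [4], whose regret is $O(\sqrt{KT})$. ∎

**Proof of Theorem 4(b).** Normalize $r(1)=1$. We use two kinds of indices, omitting any whose defining set is empty.

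- *Visible* index $i$ has stake $\Delta_i=\sup\{\alpha\le1:N(\alpha)\ge i\}$.
- *Hidden* index $k$ has stake $\Delta'_k=r(n)/n$, for the least $n$ with $r(n)^2/n\ge k-1$.

The class has one function for each index and one for the zero weight vector. Members of $G$ are thus described by weights $(x,x')$ of total at most one. The arms are the probes on $x$, a safe arm of mean $0$, visible bets of mean $\Delta_i(x_i-\frac34)$, and hidden bets of mean $\Delta'_kx'_k$.

*Volume.* If $\Delta_i>4\alpha$ and $x_i=1$, the bet on $i$ is the only $\alpha$-optimal arm. Hence $N_F(\alpha)\ge\lfloor N(5\alpha)\rfloor$ for $\alpha\le1/5$.

Conversely, the safe arm and the bets of stake above $\alpha$ always include an $\alpha$-optimal arm. At most $N(\alpha)$ of these bets are visible. To count the hidden ones, choose $C_0$ with $r\le C_0\overline R_N$ at all horizons. If $r(n)/n>\alpha$, then

$$r(n)\le\tfrac12r(n)+C_0\sqrt{nN(\alpha/(2C_0))}.$$

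So there are at most $1+4C_0^2N(\alpha/(2C_0))$ such hidden bets. The uniform distribution on all these arms gives the required upper bound on $N_F$.

*Lower bound.* Let $K=1+\lfloor r(T)^2/T\rfloor\ge2$. The first $K$ hidden stakes are at least $r(T)/T$, which is at least $\delta:=\frac12\sqrt{K/T}$. Under the zero weight vector, one of these bets is played at most $T/K$ times in expectation.

Compare this with the mixture that raises the mean of that bet to $\delta$ and changes no other arm. By (1), the relative entropy is at most $1/12$. By Pinsker's inequality, the bet is still played at most $3T/4$ times in expectation. The regret is at least $\delta T/4\gtrsim r(T)$.

*Upper bound.* Choose $\alpha$ with $\alpha T+\ln N(\alpha)\lesssim r(T)$. Visible bets of stake at most $\alpha$, and hidden bets beyond the first $K$, gain only $O(r(T))$ over the safe arm. We ignore them.

Apply Lemma 6 to the remaining visible indices, if any, with $q_t=\min(\frac12,m/t)$ and $m=2100\ln(2TN(\alpha))\lesssim r(T)$. The expected number of probes is $O(m\log T)$. The current candidate is the index with the largest estimated sum.

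In the other rounds, run Exp3.S on $K+2$ actions: the safe arm, the first $K$ hidden bets, and the bet on the current candidate. Its regret against any action sequence with at most one switch is $O(\sqrt{KT\ln(KT)})$ [3, Section 8]. This guarantee applies because the candidates are fixed once we condition on the probes and their answers.

The safe arm and the hidden bets are covered directly. For a visible bet on $i$, let $n$ be the last time with $\sum_{t\le n}(x_{t,i}-\frac34)\le0$. Compare with the sequence that plays safe through round $n$ and follows the candidate afterwards. By Lemma 6, in each round $t>\max(n,2m)+1$ the candidate is $i$ except with probability $1/T$. Apart from the probing rounds, this sequence therefore loses only $O(m)$ in expectation to the bet on $i$.

The total regret is $O\big(r(T)+m\log T+\sqrt{KT\ln(KT)}\big)=O(r(T)\log T)$. ∎
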